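# The Critical Learning Rate of Boolean Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean optimizer of BOLD trains one-bit weights by accumulating evidence, flipping and resetting. Its accumulators decay by a *plasticity factor*, the fraction of weights that did not flip in the last step. Flips therefore cause forgetting, and forgetting causes flips. We ask whether this loop dies out or sustains itself.

For wide layers with weak Boolean signals, on linear and least-squares losses, the answer depends on one number, $R=\eta\rho(0)$. Here $\eta$ is the learning rate and $\rho$ is the density of the mean signals at the optimum. If $R>1$, flipping persists and the loss stays above a floor for a time exponential in the width. If $R<1$, then after a finite warm-up the optimizer anneals itself at a constant learning rate, and its excess loss after $N$ samples is asymptotic to $\rho(0)/((1-R^2)N)$. For linear losses this is $1/(1-R^2)$ times the best possible value, and no warm-up is needed when $\rho$ peaks at zero.

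## 1 Introduction

Nguyen et al. [1] train Boolean networks without latent weights. Each weight has an accumulator. When the accumulated Boolean variation reaches a threshold, the weight flips and the accumulator returns to zero. At every step, all accumulators of a layer are multiplied by the fraction of its weights that were left unchanged.

This last rule couples the weights even when the loss does not. A weight with a nearly zero mean signal is flipped by noise, and each such flip erases a little of the evidence held by every other weight. Some of those weights then become vulnerable to noise in turn. The rule could act as an automatic annealing schedule, or it could keep the layer in motion indefinitely.

> **Summary:** To our knowledge, no existing analysis covers the feedback created by the plasticity factor. We show that both behaviours occur and locate the boundary between them.

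**Contributions.**

- We prove a sharp transition at the learning rate $\eta=1/\rho(0)$. The threshold does not involve the batch size or the curvature of the loss (Theorem 3.3).
- Below the threshold, we obtain the leading constants of the excess loss and of the number of flips. Above it, we prove an error floor that lasts exponentially long.
- For linear losses, we prove convergence from the standard initialization, using a hidden monotonicity of the flip-and-reset rule (Theorem 3.4).
- We show that the floor is caused by plasticity and not by the discreteness of the weights (Proposition 3.5).

## 2 Does Existing Theory Cover Plasticity?

**① Native Boolean optimizers.** The closest results are the convergence theorem of [1] and its companion [2]. They study an error-feedback abstraction from which the plasticity factor is absent, and they bound the mean squared gradient up to a constant term. For a linear loss the gradient is constant, so such a bound says nothing about the excess loss. Bop [3] uses a prescribed decay, and its flip rates were studied empirically. Tran [4] proves finite-time convergence of a single-bit descent method from exact variations.

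**② Latent-weight training.** Error floors and persistent flips are known for quantized training with latent weights [5, 6, 7]. In these methods the flip count does not control the memory of the optimizer.

**③ Self-sustained activity.** Populations of threshold-and-reset units can have a frozen phase and an active phase. In the Hébraud–Lequeux model [8], the activity sets the noise level. In the spiking network of [9], it excites other units, and a reproduction number decides persistence. Here the noise level is fixed and the activity sets the *leak*, which moves each accumulator toward its reset value.

**Summary.** None of these results gives a critical learning rate or a vanishing excess loss for the optimizer of [1]. Two of our tools are classical. The flip count is a discrete form of Tanaka's formula and Lévy's downcrossing theorem [10]. The residual recursion of Lemma A.5 is a perturbed subgradient, or conditional gradient, iteration [11].

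## 3 Proposed Analysis

### 3.1 Optimizer and Signals

We identify the Boolean values with $\pm1$ and write $\langle\cdot\rangle$ for the average over the $d$ weights of a layer.

***Definition 3.1** (Boolean optimizer [1]).* Start from independent uniform weights $w_{i,0}$, with $m_{i,0}=0$ and $\beta_0=1$. At step $t\ge1$, compute
$$m^-_{i,t}=\beta_{t-1}m_{i,t-1}+\eta q_{i,t}.$$
If $w_{i,t-1}m^-_{i,t}\ge1$, flip the weight and set $m_{i,t}=0$. Otherwise keep it and set $m_{i,t}=m^-_{i,t}$. Let $r_t$ be the fraction of weights flipped, and set $\beta_t=1-r_t$.

This is the rule in the code of [1], with a constant learning rate. The pseudocode in the main text of [1] leaves out the threshold.

Let $a_1,\dots,a_d\in\mathbb R^k$ be independent, with a common continuous and compactly supported density. Consider
$$f(w)=\Phi(M(w)),\qquad M(w)=\langle wa\rangle,\qquad G(w)=-\nabla\Phi(M(w)).$$
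The signal $q_{i,t}$ is the sum of a batch of $n$ atomic variations in $\{\pm1\}$. Given the past, all atomic variations are independent, and those of weight $i$ have mean $-b\,a_i\cdot G(w_{t-1})$. This mean is proportional to $\partial_if$, and $b>0$ is the signal strength. We treat two losses.

**Linear loss.** Here $k=1$, $\Phi(M)=-M$ and $G\equiv G^*=1$. For example, take an XNOR neuron whose input–label products $yx_i$ are independent with means $ba_i$. With a Boolean backward signal, every strictly decreasing margin loss gives the atomic variations $-yx_i$.

**Least squares.** Here $\Phi(M)=\frac12\|y-M\|^2$. The target $y$ lies outside the compact convex set $\{\mathbb E[\omega(a)a]:|\omega|\le1\}$ of outputs attainable at infinite width. Let $M^*$ be the projection of $y$ on this set, and let $G^*=y-M^*\ne0$.

***Definition 3.2.*** Let $\rho$ be the density of $-b\,a\cdot G^*$, and assume $\rho(0)>0$. The *reproduction number* is
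$$R=\eta\rho(0).$$
Put $h=n\eta^2$. A *warm-up* of length $\tau\ge0$ sets $\beta_t=1$ for $t<\tau/h$.

We fix $n$, $k$, $y$, the law of $a$ and the ratio $\eta/b$, which fixes $R$. We then take $b$ small, so that one batch moves an accumulator by a small part of the threshold. The width $d$ is taken large last.

### 3.2 Main Results

**Theorem 3.3 (Critical learning rate).** *The following hold for both losses.*

1. *Let $R>1$. There is $c_1>0$ such that every warm-up length $\tau\ge0$ admits a $\tau'$ with the following property. For each small enough $b$ there is $c>0$ such that, for large $d$, with probability at least $1-e^{-cd}$,*
$$f(w_t)-\min f\ge c_1\quad\text{and}\quad\sum_{j\le t}r_j\ge c_1ht\qquad\text{for all }\ \tau'/h\le t\le e^{cd}.$$

2. *Let $R<1$ and $\varepsilon>0$. Take a long enough warm-up, then a small enough $b$, then any large enough fixed $t$. With probability tending to one as $d\to\infty$,*
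$$b\,\big(f(w_t)-\min f\big)=(1\pm\varepsilon)\frac{\rho(0)}{(1-R^2)\,nt},\qquad\sum_{j\le t}r_j=(1\pm\varepsilon)\frac{R}{1-R}\log t .$$

A warm-up skips the initial phase, in which the layer might be trapped in a state of high activity. The next result excludes such a trap.

**Theorem 3.4 (No warm-up).** *For the linear loss, if $\eta\max\rho<1$, then Theorem 3.3(2) holds without warm-up. In particular, if $\rho$ is maximal at zero, the unmodified optimizer has its transition exactly at $R=1$.*

**Proposition 3.5 (The cost of plasticity).**

1. *Take either loss, any $R>0$, and $\beta_t\equiv1$. Given $\varepsilon>0$, take $\tau$ large, then $b$ small, and put $t=\lceil\tau/h\rceil$. With probability tending to one as $d\to\infty$, we have $b(f(w_t)-\min f)=(1\pm\varepsilon)\rho(0)/(nt)$.*
2. *For the linear loss, every estimator $\hat w$ based on the signals of $t$ steps satisfies $b\,\mathbb E[f(\hat w)-\min f]\ge(1-o(1))\rho(0)/(nt)$ as $t\to\infty$.*

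On linear losses, the plasticity rule therefore has statistical efficiency $1-R^2$ below the threshold. All proofs are in Appendix A.

### 3.3 Mechanism

The following informal calculation explains the constants. Measure time in units of $1/h$ steps, and let $A$ be the length of the optimizer's memory. If the flip rate is $r$, then $A'=1-rA$.

An accumulator is roughly $A$ times its mean signal, plus noise. The density of accumulators near zero is therefore $R/A$, and Tanaka's formula identifies this density with the flip rate. Hence
$$A'=1-R.$$
For $R>1$, a long memory shrinks. For $R<1$, it grows linearly, and at time $t$ the sample from time $j$ has weight $(j/t)^{R/(1-R)}$. This average has $1/(1-R^2)$ times the variance of the plain average.

## 4 Conclusions

The plasticity factor gives the Boolean optimizer a stability condition, $\eta\rho(0)<1$, governed by the density of nearly undecided weights. Below the threshold, no learning-rate schedule is needed. Above it, plasticity undoes even the progress made during a long warm-up.

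**Limitations.** The threshold is sharp in the weak-signal limit, and the case $R=1$ is not treated. We assume conditionally independent atomic variations and a fixed output dimension. The convergence proof for least squares uses a warm-up. We do not analyze deep networks and report no experiments.

# Appendix

## A Proofs

### A.1 Notations and Basic Identities

Rescaling $a$ and $y$ multiplies $f$ by a constant, so we may assume $b=\eta$. We drop the index $i$ and put
$$\kappa=n\eta,\qquad G_t=G(w_t),\qquad e_t=G^*-G_t,\qquad\theta=a\cdot G^*,\qquad w^*=\operatorname{sign}\theta .$$
The density $p$ of $\theta$ is continuous and compactly supported, with $p(0)=R$ and $\bar R:=\max p=\eta\max\rho$. Let $\Theta$ bound $|\theta|$ and all $|a\cdot G(w)|$.

A weight is *wrong* if $w\ne w^*$. Let $\varphi_t$ be the fraction of wrong weights, and let
$$\ell_t=\langle|\theta|-w_t\theta\rangle=2\langle|\theta|\mathbf 1_{\rm wrong}\rangle .$$

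Put $z=-m$ and $g=-\eta q$. Then $g_t$ is $\eta$ times a sum of $n$ *votes* $\pm1$ of mean $\eta\,a\cdot G_{t-1}$, and $|g_t|\le\kappa$. A flip occurs when $w_{t-1}z_t^-\le-1$, and $w_tz_t>-1$ always holds. The discarded amount $J_t=z_t^--z_t$ vanishes unless there is a flip. At a flip it has sign $w_t$ and modulus in $[1,1+\kappa]$.

Let $\pi(j,t)=\prod_{l=j}^{t-1}\beta_l$. With sums over $1\le j\le t$, define
$$A_t=h\sum\pi(j,t),\quad B_t=h\sum\pi(j,t)^2,\quad X_t=\sum\pi(j,t)g_j,\quad\bar G_t=\frac h{A_t}\sum\pi(j,t)G_{j-1},$$
$$\gamma_t=h/A_t,\qquad x_t=B_t/A_t\le1,\qquad\Delta_t=\bar G_t-G^*,\qquad N_t=X_t-A_t\,a\cdot\bar G_t .$$
Thus $A_t=\beta_{t-1}A_{t-1}+h$ is the memory length, and $X_t$ is the accumulator without resets. For $t\ge2$,
$$\beta_{t-1}A_{t-1}=(1-\gamma_t)A_t,\quad x_t=\beta_{t-1}(1-\gamma_t)x_{t-1}+\gamma_t,\quad\Delta_t=(1-\gamma_t)\Delta_{t-1}-\gamma_te_{t-1}.\tag{1}$$
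Finally, let $F_t=\sum\pi(j,t)\mathbf 1\{\text{flip at }j\}$.

**Lemma A.1.** *We have $z_t=X_t-D_t-D'_t$ with $0\le w_tD_t\le1$ and $|D'_t|\le\kappa F_t$. Without warm-up, $\langle F_t\rangle\le2$. With warm-up, $\langle F_t\rangle$ is at most $2$ plus the number of flips per weight made during it.*

*Proof.* We have $X_t-z_t=\sum\pi(j,t)J_j$. At each flip, split $J_j$ into $w_j$ and a remainder of modulus at most $\kappa$. The two parts give $D$ and $D'$. The quantity $wD$ is updated to $\beta wD$ without a flip and to $1-\beta wD$ with one, so it stays in $[0,1]$.

When plasticity is on, $F'_t=\langle F_t\rangle-r_t$ satisfies $F'_{t+1}=(1-r_t)(F'_t+r_t)\le\max(F'_t,1)$. ∎

### A.2 Concentration and A Priori Bounds

Generate each vote from an independent uniform variable $U\in[-1,1]$, setting it to $+1$ if $U\le\eta\,a\cdot G_{t-1}$. A *test weight* is a fresh copy of $(a,w_0,U)$ driven by the realized sequence $(\beta_t,G_t)$, which is held fixed. We write $\mathbb E^\circ$ and $\mathbb P^\circ$ for its law.

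Given $a$, the variable $N_t$ of a test weight is a sum of independent centered terms bounded by $2\eta$. Its variance is $(1+O(\eta^2))B_t$, and Hoeffding's inequality gives
$$\mathbb P^\circ\big(|N_t|>u\sqrt{A_t}\mid a\big)\le2e^{-u^2/2}.\tag{2}$$

**Lemma A.2.** *Fix $\eta$, a cap $K'$, a window length $L$ and $\zeta>0$. There is $c>0$ such that, for large $d$, with probability at least $1-e^{-cd}$, the following hold for all $t\le e^{cd}$.*

1. *The empirical law of $(a,w_0,\text{votes of the last }L\text{ steps})$ is within Wasserstein distance $\zeta$ of its test law.*
2. *The same holds for $(a,X_t)$, provided $\max_{j\le t}A_j\le K'$.*
3. *For $v=w_{t-1}$ and for $v=w^*$, we have $|\langle v(g_t-h\,a\cdot G_{t-1})\rangle|\le\zeta$.*

*Proof.* Partition the range of $(a,w_0,U)$ over a window into finitely many small boxes. By Hoeffding's inequality and a union bound, the empirical frequency of each box is close to its probability in all windows. For every sequence $(G_j)$, the boxes on which some vote is not constant have total probability $O(\text{mesh})$. This proves (1).

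Under the cap, (1) of §A.1 gives $\pi(j,t)\le(K'/h)(1-h/K')^{t-j}$. So $X_t$ is uniformly close to a Lipschitz function of a window of fixed length. The second claim follows from the first, with a longer window and a smaller $\zeta$. The third is Hoeffding's inequality conditionally on the past. ∎

From now on we work on this event, and we use the second claim only under the cap. The window is as long as needed. The tolerance $\zeta$ is chosen after all parameters except $d$, so errors of order $\zeta$ can be absorbed in any other error term. Unless stated otherwise, $o(1)$ refers to $\eta\to0$.

For least squares, $e_t=M(w_t)-M^*$. The point $M^*$ maximizes $G^*\cdot M$ over attainable outputs, so $M^*=\mathbb E[w^*a]=M(w^*)+O(\zeta)$. Expanding the square gives
$$f(w_t)-\min f=\ell_t+\tfrac12\|e_t\|^2+O(\zeta).\tag{3}$$
This also holds for the linear loss, where $e_t=\Delta_t=0$.

**Lemma A.3.**

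1. *Drive one weight by any factors $\beta_j\in[0,1]$ and by independent votes with means at most $\eta(\Theta+2)$ in modulus. Its number of flips in a window of $u/h$ steps is bounded by a function of the votes in that window, with mean at most $C(1+u)$. It flips during the first $u/h$ steps with probability $O(u)$.*
2. *We have $\max_tr_t=o(1)$.*
3. *We have $\pi(j,t)\ge e^{-C(1+h(t-j))}$. Hence $A_t\ge B_t\ge c_0$ for $t\ge1/h$, where $c_0>0$ does not depend on $\eta$.*

*Proof.* By summation by parts, $z_t^-$ is a convex combination of tail sums $\sum_{l=j}^tg_l$ that start after the last reset. Each flip thus gives an interval on which $|\sum g|\ge1$, and these intervals are disjoint. The number of flips in a window is at most one plus the largest number of disjoint such intervals inside it.

By Kolmogorov's inequality, $u/h$ steps contain such an interval with probability $O(u)$. If the intervals are selected greedily, each therefore takes more than $c'/h$ steps with conditional probability at least $1/2$. This proves the first claim.

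For the second, fix $L$ and let $L\kappa<1$. Suppose a weight of value $w$ flips at time $t$. Then $-wz_j\ge1-(t-j)\kappa>0$ for $t-L\le j<t$. There is no reset in this range, and the leak only decreases $-wz$. Since $-wz_j<1\le-wz_t^-$, the last $L$ tail sums of $-wg$ are all positive.

As $\eta\to0$, the test probability that these $L$ sums share a strict sign tends to its value for a symmetric random walk. That value tends to zero as $L\to\infty$. Lemma A.2 now gives the second claim. The third follows from the first two, Lemma A.2, and $1-r\ge e^{-2r}$ for $r\le1/2$. ∎

In particular $\langle F_t\rangle\le\bar F$, where $\bar F$ depends on the warm-up length but not on $\eta$. Hence $\kappa\bar F=o(1)$.

### A.3 The Long-Memory Regime

Define $V_t=\langle(w_t-w^*)z_t\rangle=2\langle w_tz_t\mathbf 1_{\rm wrong}\rangle$.

**Lemma A.4.** *For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ with the following property. If $\eta\le\delta$, $\kappa\bar F\le\delta^2$, $A_t\ge\delta^{-2}$ and $\sqrt{A_t}\|\Delta_t\|\le\delta$, then*
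$$\varphi_t\le\varepsilon,\qquad|V_t-Rx_t|\le\varepsilon,\qquad|A_t\ell_t-Rx_t|\le\varepsilon .$$

*Proof.* Drop $t$, and put $\alpha=A|\theta|$ and $Y=\alpha+w^*N$. By Lemma A.1 there is $\sigma=C\delta\sqrt A\ge1$ such that $|w^*z-Y|+1\le\sigma+\kappa F$. A wrong weight has $w^*z<1$, and a weight with $w^*z\le-1$ is wrong. Therefore
$$\mathbf 1\{Y\le-\sigma-\kappa F\}\le\mathbf 1_{\rm wrong}\le\mathbf 1\{Y\le\sigma+\kappa F\}.\tag{4}$$
Write $Y_-=\max(-Y,0)$. Separating the cases $\kappa F\le\sigma$ and $\kappa F>\sigma$ gives
$$\mathbf 1_{\rm wrong}\le\mathbf 1\{Y\le2\sigma\}+\kappa F,\qquad|wz\mathbf 1_{\rm wrong}-Y_-|\le4\sigma\mathbf 1\{Y\le2\sigma\}+4\kappa F.$$

We apply Lemma A.2 to indicators by moving their thresholds by $\sigma$ and inserting a Lipschitz function in between. By (2) and the boundedness of $p$, we have $\mathbb P^\circ(Y\le3\sigma)=O(A^{-1/2})$. Hence $\varphi=O(\delta)$ and $V=2\mathbb E^\circ Y_-+O(\delta)$.

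Next, $A\ell=2\langle\alpha\mathbf 1_{\rm wrong}\rangle$ and $\langle\alpha\mathbf 1\{\kappa F>\delta\alpha\}\rangle\le\delta$. By (4), up to $O(\delta)$, the quantity $A\ell$ lies between the two numbers
$$I_\pm=2\,\mathbb E^\circ\big[\alpha\mathbf 1\{Y\le\pm(2\sigma+\delta\alpha)\}\big].$$

Consider any sequence of instances with $\delta\to0$, and pass to a subsequence on which $x\to x_\infty$. By Lindeberg's theorem, $N/\sqrt A$ converges in law to $\sqrt{x_\infty}Z$, uniformly in $a$, where $Z$ is standard normal. Substitute $\theta=\pm u/\sqrt A$ and use (2) for domination. This gives
$$2\mathbb E^\circ Y_-\to4R\int_0^\infty\mathbb E(u+\sqrt{x_\infty}Z)_-\,du=Rx_\infty,$$
$$I_\pm\to4R\int_0^\infty u\,\mathbb P(\sqrt{x_\infty}Z\le-u)\,du=Rx_\infty .$$
Since the sequence was arbitrary, the errors tend to zero uniformly as $\delta\to0$. ∎

Given $K<K_1$, call a time *mature* if $A$ has reached $K_1$ at some time up to it and has not been below $K$ since then.

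**Lemma A.5.** *For every $\delta>0$ there are $K\ge\delta^{-2}$ and $K_1\ge4K$, independent of the warm-up, such that for small $\eta$ every mature time satisfies $\sqrt{A_t}\,(\|\Delta_t\|+\|e_t\|)\le\delta$.*

*Proof.* Only least squares needs a proof. The function $H(G)=\mathbb E|a\cdot G|$ is convex. For $G\ne0$ it has gradient $\nabla H(G)=\mathbb E[a\operatorname{sign}(a\cdot G)]$, and $\nabla H(G^*)=M^*$. The signs of $a\cdot G$ and $\theta$ differ only if $|\theta|\le C\|G-G^*\|$. Hence $\|\nabla H(G)-M^*\|\le C\|G-G^*\|$.

Let $s$ be the start of the current run of times with $A\ge K$, so that $A_s\le K+h$. Put $\Gamma(s,j)=\sum_{l=s+1}^j\gamma_l$.

*Step 1: $\Delta$ becomes small.* Lemma A.1 and $wz>-1$ give $wX\ge|X|-4-2\kappa F$. Using (2), we obtain
$$\bar G\cdot M=\langle w(X-N)\rangle/A\ge H(\bar G)-CA^{-1/2}\ge\bar G\cdot M^*-CA^{-1/2}.$$
Also $G^*\cdot M\le\langle|\theta|\rangle=G^*\cdot M^*+O(\zeta)$. Therefore $\Delta\cdot e\ge-CA^{-1/2}$, and (1) gives
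$$\|\Delta_j\|^2\le(1-\gamma_j)\|\Delta_{j-1}\|^2+C\gamma_jK^{-1/2}.$$
For any $\delta_1>0$ and large $K$, it follows that $\|\Delta_j\|\le\delta_1$ once $\Gamma(s,j)$ exceeds a constant.

*Step 2: the output follows $\nabla H$.* We claim that
$$\sqrt A\,\|M-\nabla H(\bar G)\|\to0\qquad\text{as }\ \Delta,\ 1/A,\ \eta,\ \kappa\bar F\to0 .$$
We have $w=\operatorname{sign}X$ unless $|X|\le2+\kappa F$. With $\nu=\sqrt{\kappa\bar F}$, the fraction of exceptions is at most $\mathbb P^\circ(|X|\le3+\nu\sqrt A)+\nu/\sqrt A+O(\zeta)$. Substituting $a\cdot\bar G=u/\sqrt A$ as in Lemma A.4 shows that this is $o(A^{-1/2})$. The same bound lets us smooth $\operatorname{sign}X$ on $[-1,1]$ and apply Lemma A.2.

Let $\mathbf m(G,u)\,du=\mathbb E[a;\,a\cdot G\in du]$. This function is bounded and jointly continuous for $G$ near $G^*$. Along a subsequence with $x\to x_\infty$, the same substitution gives
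$$\sqrt A\,\mathbb E^\circ\big[a(\operatorname{sign}X-\operatorname{sign}(a\cdot\bar G))\big]\to\mathbf m(G^*,0)\int\big(\mathbb E\operatorname{sign}(u+\sqrt{x_\infty}Z)-\operatorname{sign}u\big)du .$$
The integrand is odd, so the claim follows.

*Step 3: contraction.* Fix $\varepsilon_1>0$. Choose $\delta_1$ and $K$ so that, once Step 1 applies, the quantity in Step 2 is at most $\varepsilon_1$. By (1) and the monotonicity of $\nabla H$,
$$\|\Delta_j\|\le\big((1-\gamma_j)^2+C\gamma_j^2\big)^{1/2}\|\Delta_{j-1}\|+\gamma_j\varepsilon_1A_{j-1}^{-1/2}.$$
Since $A_j\le A_{j-1}/(1-\gamma_j)$, the quantity $Q_j=\sqrt{A_j}\|\Delta_j\|$ satisfies
$$Q_j\le(1-\gamma_j/4)Q_{j-1}+2\gamma_j\varepsilon_1 .$$
Its starting value is bounded, because $A_j\le A_se^{2\Gamma(s,j)}$. So $Q_j\le9\varepsilon_1$ once $\Gamma(s,j)$ exceeds a constant $\Gamma_0$, and then $\sqrt{A_j}\|e_j\|\le CQ_j+\varepsilon_1$. Take $\varepsilon_1$ small and $K_1=4(K+1)e^{2\Gamma_0}$. ∎

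Given $\varepsilon$, we now fix $\delta$, $K$ and $K_1$ by Lemmas A.4 and A.5.

**Lemma A.6 (Flip balance).** *Let $\eta$ be small. Suppose that all times in $[s,t]$ are mature and that plasticity is on from time $s$. With $\Gamma=\Gamma(s,t)$,*
$$\sum_{j=s+1}^tr_j=R\Gamma+O(\varepsilon)(1+\Gamma),\qquad\log\pi(s,t)=-R\Gamma+O(\varepsilon)(1+\Gamma),$$
$$\log(A_t/A_s)=(1-R)\Gamma+O(\varepsilon)(1+\Gamma).\tag{5}$$
*The implied constants depend only on $R$.*

*Proof.* A reset changes $(w-w^*)z$ only when the flip corrects a wrong weight, and it then adds $2|J|$. Writing $\beta=\beta_{j-1}$,
$$V_j-\beta V_{j-1}=\langle(w_{j-1}-w^*)g_j\rangle+2\langle|J_j|\mathbf 1_{\rm correcting}\rangle .$$
Twice the fraction of correcting flips is $r_j-(\varphi_j-\varphi_{j-1})$. The last term equals this quantity up to $O(\kappa r_j)$.

By Lemma A.2, the first term on the right is $-h\ell_{j-1}-h\|e_{j-1}\|^2+O(\zeta)$. By Lemmas A.4 and A.5 and the identity $\gamma_{j-1}=\beta\gamma_j/(1-\gamma_j)$, it equals $-R\beta\gamma_jx_{j-1}+O(\varepsilon\gamma_j)$.

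Now (1) says that $x_j-\beta x_{j-1}+\beta\gamma_jx_{j-1}=\gamma_j$. With $\chi_j=V_j-Rx_j$, we obtain
$$r_j=R\gamma_j+(\chi_j-\chi_{j-1})+(\varphi_j-\varphi_{j-1})+O(\varepsilon)(\gamma_j+r_j+r_{j-1}).$$
Sum over $j$, using that $|\chi_j|$, $\varphi_j$, $r_j$ and $\gamma_j$ are all at most $\varepsilon$. This gives the first claim. The other two follow from
$$\log\pi(s,t)=\sum_{j=s}^{t-1}\log(1-r_j),\qquad A_t/A_s=\pi(s,t)\prod_{j=s+1}^t(1-\gamma_j)^{-1}.\qquad∎$$

### A.4 Proof of Theorem 3.3

**Case $R>1$.** Fix $\varepsilon$ so small that (5) gives
$$A_t\le\tfrac32A_s\,e^{-(R-1)\Gamma(s,t)/2}.$$
Take the cap $K'=3\max(K_1,\tau+1)$, and consider the maximal runs of times after the warm-up with $A\ge K_1$. All their times are mature. Each run starts at a value at most $K_1+h$, except possibly one that starts at the end of the warm-up with a value at most $\tau+h$.

Since $A$ grows by at most $h$ per step, induction shows that the cap is never reached. As $\gamma_j\ge h/K'$, the exceptional run ends by a time $t_1\le C(\tau)/h$. After that, $A_t\le2K_1$ up to time $e^{cd}$.

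Summing $r_jA_j=h+A_j-A_{j+1}$ gives
$$\sum_{j=t_1}^{t-1}r_j\ge\frac{h(t-t_1)}{2K_1}-1,$$
which is the claimed flip bound once $\tau'$ is large.

For $t\ge\max(t_1,1/h)$, the variable $X_t$ of a test weight has conditional mean at most $2K_1\Theta$ in modulus, and conditional variance in $[c_0/2,2K_1]$. By the central limit theorem, $\mathbb P^\circ(w^*X_t\le-4)\ge2c_2$ for a constant $c_2>0$ independent of $\eta$ and $\tau$.

A weight with $w^*X\le-3$ and $\kappa F\le1$ is wrong. Hence $\varphi_t\ge c_2$ for small $\eta$. For a small constant $c_3$, at most a fraction $c_2/2$ of the weights have $|\theta|\le c_3$. Thus $\ell_t\ge c_2c_3$, and (3) gives the floor.

**Case $R<1$.** Fix the final time $t$ and take the cap $K'=ht$, which always holds. Suppose that $A_s\ge K_1$ at a time $s\le C/h$ from which plasticity is on. A warm-up of length $\tau\ge K_1$ provides such a time.

If $[s,j]$ is mature, then (5) gives $A_j\ge K_1/2$, so $A_{j+1}\ge K_1/4\ge K$. By induction, all times from $s$ on are mature. Since $A_j\le hj$, we have $\Gamma(s,t)\ge\sum_{j=s+1}^t1/j$, which tends to infinity with $t$. Next,
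$$\frac{h(t-s)}{A_t}=\sum_{j=s+1}^t\gamma_j\frac{A_j}{A_t},\qquad x_t=\pi(s,t)^2\frac{B_s}{A_t}+\sum_{j=s+1}^t\gamma_j\frac{A_j}{A_t}\pi(j,t)^2 .$$

Apply Lemma A.6 on each interval $[j,t]$. The two sums become Riemann sums, of mesh at most $\varepsilon$, in the variable $u=\Gamma(j,t)$. Their integrands are $e^{-(1-R)u+O(\varepsilon)(1+u)}$ and $e^{-(1+R)u+O(\varepsilon)(1+u)}$. The term containing $B_s$ tends to zero. For large $t$, therefore,
$$A_t=(1+O(\varepsilon))(1-R)ht,\qquad x_t=\frac{1+O(\varepsilon)}{1+R}.$$
By (3) and Lemmas A.4 and A.5,
$$f(w_t)-\min f=\frac{Rx_t+O(\varepsilon)}{A_t}=(1+O(\varepsilon))\frac{R}{(1-R^2)ht}.$$
Multiplying by $b=\eta$ gives the loss formula.

Finally, (5) gives $\Gamma(s,t)=(1+O(\varepsilon))\log t/(1-R)$ for large $t$. The number of flips per weight before time $s$ is bounded by Lemma A.3, so Lemma A.6 gives the flip formula. ∎

### A.5 Proof of Theorem 3.4

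It suffices to show that $A$ reaches $K_1$ within $O(1/h)$ steps. For short memories Lemma A.4 is not available. We replace it by an inequality that holds at every memory length, and which rests on the following comparison.

**Lemma A.7.** *Drive two weights by the same positive factors $\beta_j$, from the same $w_0$, with inputs $g$ and $g'$. Put $\pi_j=\pi(j,t)$. Suppose that neither flips up to time $l_0$, and that together they flip $P$ times up to time $t$. If*
$$\sum_{j\le l}\pi_j(g'_j-g_j)\ge\kappa P\qquad\text{for all }l_0<l\le t,$$
*then $w'_t\ge w_t$.*

*Proof.* Put $\psi_l=z_l^-+w_{l-1}/2$. The update sets $w_l=1$ if $\psi_l\ge1/2$, sets $w_l=-1$ if $\psi_l\le-1/2$, and keeps $w_{l-1}$ otherwise. So $w_l$ is nondecreasing in $(\psi_l,w_{l-1})$.

The difference $o_l=\psi_l-(z_l+w_l/2)$ vanishes without a flip and has modulus at most $\kappa$ at a flip. Unrolling the recursion gives
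$$\pi_l\psi_l=\tfrac12\pi_0w_0+\sum_{j\le l}\pi_jg_j+\tfrac12\sum_{j\le l}(\pi_j-\pi_{j-1})w_{j-1}-\sum_{j<l}\pi_jo_j .$$
The coefficients $\pi_j-\pi_{j-1}$ are nonnegative. If $w'_j\ge w_j$ for all $j<l$, the hypothesis therefore gives $\psi'_l\ge\psi_l$, and so $w'_l\ge w_l$. ∎

**Lemma A.8.** *Fix $\tau_1$. For the linear loss, uniformly in $1/h\le t\le\tau_1/h$,*
$$\langle w_tN_t\rangle\le2\bar Rx_t+o(1).$$

*Proof.* By Lemma A.2, with a window covering the whole history, it suffices to bound $\mathbb E^\circ[w_tN_t]$. Put $\pi_j=\pi(j,t)$. By Lemma A.3, $\pi_j\ge c'$ for some $c'=c'(\tau_1)>0$.

Let $\Psi(\vartheta)$ be the mean of $w_t$ when the votes at step $j$ have mean $\eta\vartheta_j$. Fix $\nu\in(0,1)$ and put $\nu'=\nu x_t+\nu^2$. We claim that, uniformly in $|\theta|\le\Theta$,
$$\max\{\Psi(\theta),\Psi(\theta+\nu\pi)\}\le\Psi(\theta+\nu')+o(1).\tag{6}$$

Couple the runs through the variables $U$, with the primed run having drift $\theta+\nu'$. Since $\pi_j$ is nondecreasing, $\sum_{j\le l}\pi_j^2\le x_t\sum_{j\le l}\pi_j$ for every $l\le t$. In both comparisons, the sum in Lemma A.7 therefore has mean at least $c'\nu^2hl$. Coupled votes differ with probability $O(\eta)$, so its variance is $O(\eta\tau_1)$.

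Fix $\tau_0>0$. By Kolmogorov's inequality, with probability $1-o(1)$ the sum exceeds $c'\nu^2\tau_0/2$ for all $l>\tau_0/h$. By Lemma A.3, $\kappa P\to0$ in probability, and a flip before time $\tau_0/h$ has probability $O(\tau_0)$. As $\tau_0$ is arbitrary, Lemma A.7 gives (6).

The likelihood ratio of the drift $\theta+\nu\pi$ with respect to $\theta$ is a product over all votes $\xi$, where $j$ denotes the step of the vote:
$$\prod\Big(1+\frac{\nu\eta\pi_j(\xi-\eta\theta)}{1-\eta^2\theta^2}\Big).$$
Its linear term is $\nu N_t/(1-\eta^2\theta^2)$. The higher terms are orthogonal. Their total second moment is at most $e^v-1-v$, where $v=\nu^2B_t/(1-\eta^2\theta^2)=O(\nu^2)$. Hence
$$\nu\,\mathbb E^\circ[w_tN_t\mid\theta]=\Psi(\theta+\nu\pi)-\Psi(\theta)+O(\nu^2)+o(1).$$

By (6), the difference on the right is at most $\Psi(\theta+\nu')-\Psi(\theta)+o(1)$, and $\Psi(\theta+\nu')-\Psi(\theta)\ge-o(1)$. We may therefore integrate against $p$ and replace $p$ by $\bar R$. Since $|\Psi|\le1$,
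$$\int_{-\Theta}^{\Theta}\big(\Psi(\theta+\nu')-\Psi(\theta)\big)d\theta\le2\nu' .$$
Thus $\nu\,\mathbb E^\circ[w_tN_t]\le2\bar R\nu x_t+O(\nu^2)+o(1)$. Divide by $\nu$, let $\eta\to0$, and then let $\nu\to0$. ∎

*Proof of Theorem 3.4.* We work on the range $1/h\le t\le\tau_1/h$, where $A_t\ge c_0$. Put $W_t=\langle w_tz_t\rangle/A_t$ and $v_t=B_t/A_t^2$. Lemmas A.1 and A.8 give
$$-1/c_0\le W_t\le\langle w_t\theta\rangle+2\bar Rv_t+o(1),\qquad0\le v_t\le1/c_0.\tag{7}$$
Every weight satisfies
$$w_tz_t=\beta_{t-1}w_{t-1}z_{t-1}+w_{t-1}g_t+|J_t|,$$
and $\langle|J_t|\rangle\ge r_t$. Average this identity, divide by $A_t$, and use (7). This gives
$$\frac{r_t}{A_t}\le W_t-W_{t-1}+2\bar R\gamma_tv_{t-1}+o(h).\tag{8}$$
The recursions $v_t=(1-\gamma_t)^2v_{t-1}+h/A_t^2$ and $A_{t+1}=(1-r_t)A_t+h$ give
$$2\gamma_tv_{t-1}=v_{t-1}-v_t+\frac h{A_t^2}+O(h^2),\qquad\frac1{A_{t+1}}-\frac1{A_t}=\frac{A_t}{A_{t+1}}\Big(\frac{r_t}{A_t}-\frac h{A_t^2}\Big).$$

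By Lemma A.3, $A_t/A_{t+1}=1+o(1)$ and $\sum r_t\le C(1+\tau_1)$. Put $S=\sum h/A_t^2$. Summing the second identity gives $\sum r_t/A_t\ge S-1/c_0-o(1)$. Summing (8) and using the first identity gives $\sum r_t/A_t\le\bar RS+C+o(1)$. Therefore
$$(1-\bar R)\,S\le C+o(1),$$
where $C$ does not depend on $\tau_1$.

If $A_t<K_1$ throughout the range, then $S\ge(\tau_1-2)/K_1^2$. Since $\bar R<1$, this is impossible for large $\tau_1$ and small $\eta$. So $A$ reaches $K_1$ by time $\tau_1/h$, and the case $R<1$ of §A.4 applies. ∎

### A.6 Proof of Proposition 3.5

With $\beta\equiv1$ we have $A_t=ht$ and $x_t=1$. The time $t=\lceil\tau/h\rceil$ is mature if $\tau\ge K_1$. By (3) and Lemmas A.4 and A.5, $f(w_t)-\min f=(R+O(\varepsilon))/(ht)$. This is the first claim.

For the second, independence implies that only the $nt$ votes of a weight carry information about their mean $\mu$. An error on that weight costs $2|\mu|$. Replacing the density of $\mu$ by the even function $\rho_-(\mu)=\min(\rho(\mu),\rho(-\mu))$ can only lower the risk. For each pair $\pm\mu$, majority vote with fair tie-breaking is optimal by the Neyman–Pearson lemma. The risk is therefore at least
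$$\int2|\mu|\,\mathbb P_\mu(\text{majority errs})\,\rho_-(\mu)\,d\mu .$$
Substitute $\mu=u/\sqrt{nt}$. The central limit theorem and Fatou's lemma bound this below by
$$(1-o(1))\frac{4\rho(0)}{nt}\int_0^\infty u\,\mathbb P(Z<-u)\,du=(1-o(1))\frac{\rho(0)}{nt}.\qquad∎$$
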